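# A Sharp Evaluation Threshold for the Worst-Case KL Rate of One-Pass Black-Box Parameter Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Assumed Parameter Filter (APF) of Erol, Wu, Li and Russell tracks the posterior of a $d$-dimensional parameter along a state path. It evaluates each new likelihood factor at $M$ points and then discards it. We determine the best worst-case KL rate of any such update for every $M\ge d+1$, when factors are known up to a constant multiple. We assume fixed $d$, a bounded parameter box, exact arithmetic, and smooth, identifiable, uniformly ergodic models with nonsingular Fisher information. The rate is (a) $(\log t)/t$ if $M<(d+1)(d+2)/2$, and (b) $1/t$ for every larger finite $M$. The lower bounds allow any approximating family and unlimited memory. The upper bounds use Gaussians, constant memory and no knowledge of the model. For Gaussian regression with a known mean map and $M=d+1$, we also find the optimal constant for the truncated mean error: half the prior mean of Efron's squared statistical curvature.

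## 1 Introduction

Online inference in temporal models has to summarize each observation before the parameter is known. APF [6] does this by moment matching with $M$ Monte Carlo or quadrature points. Its authors argue, for exact integrals, that the KL error along a path tends to zero, and they report that small $M$ works well. We ask how fast the error can vanish with $M$ points if the update may be redesigned freely.

**State space models:** The parameter lies in $\Theta=[-1,1]^d$ and has a positive $C^1$ prior density $f$. As in Theorem 1 of [6], the target is the posterior given states and observations,
$$p_t(\theta)\propto f(\theta)\prod_{i=1}^t s_i(\theta),\qquad s_i(\theta)=p(x_i\mid x_{i-1},\theta)\,p(y_i\mid x_i,\theta).$$
We do not study path degeneracy. Write $\ell_i=\log s_i-\log s_i(0)$. A model is *regular* at an interior true value $\theta^*$ if the following hold, with expectations under the stationary law.

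- **(R1)** The chain $(X_{i-1},X_i,Y_i)$ is uniformly ergodic, and its initial law is absolutely continuous with respect to the stationary law.
- **(R2)** $\ell_1$ is smooth on $\Theta$, and each norm $\|\ell_1\|_{C^k}$ has all moments.
- **(R3)** $L=E\ell_1$ has the unique maximizer $\theta^*$, and $J=-\nabla^2L(\theta^*)$ is positive definite. The Bartlett identities $E[\nabla^ks_1(\theta^*)/s_1(\theta^*)]=0$ hold for $k=1,2,3$.

**Black-box updates:** At time $t$, an *$M$-point update* chooses $\theta^1,\dots,\theta^M$, possibly adaptively and at random. It learns the ratios $s_t(\theta^j)/s_t(\theta^1)$ and outputs a distribution $q_t$. It has no other access to the data and cannot return to earlier factors. Its memory and computation are unrestricted. The Monte Carlo, quadrature and mixture updates of [6] all have this form, because they normalize their weights. We put
$$\mathrm{KL}_t=\mathrm{KL}(p_t\|q_t),\qquad D=\tfrac12(d+1)(d+2).$$

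**Existing results:** The argument in [6] follows Opper [11] and gives no KL rate. Lee, Choi and Chae [9] prove a Bernstein–von Mises theorem for variational updates on sufficiently large mini-batches. Neither work bounds the number of evaluations from below.

The closest work on evaluation budgets is in derivative-free optimization. Duchi et al. [3] give minimax rates under multi-point feedback. Chen et al. [2] show that $d+1$ evaluations per sample already give an asymptotically efficient estimator. First-order theory therefore cannot distinguish budgets above $d+1$. Our results distinguish them at second order, and we know of no earlier lower bound of this kind.

We borrow several ideas. Efron [4] related curvature to the information lost by the maximum likelihood estimate. Logarithmic costs of sampling at a running estimate appear in Lai and Robbins [8]. Our algorithm combines a classical one-step estimator with geometric blocks [7], polynomial summaries of the log-likelihood [5], and derivatives accumulated at running estimates [10].

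## 2 The Anchored Update

The update has two variants. The *gradient variant* uses $d+1$ points, $\nu$ and $\nu+\eta e_a$, to compute $\nabla\ell_i(\nu)$ by forward differences with $\eta=i^{-2}$. The *Hessian variant* adds the points $\nu+\eta(e_a+e_b)$, $a\le b$, and so uses $D$ points. Time is divided into blocks $I_j=\{2^j,\dots,2^{j+1}-1\}$. A few steps are reserved for a global search, and the rest are *ordinary*.

**Algorithm 1: Anchored Update**

Start with anchor $\mu_0=0$, search box $\Theta$ and $\tilde J=I$. For $j=0,1,\dots$:

1. For each $i\in I_j$:
   - On an ordinary step, set $\nu_i=\mu_j+\delta_i$ and record $G_i=\nabla\ell_i(\nu_i)$. The Hessian variant also records $\hat H_i=\nabla^2\ell_i(\nu_i)$.
   - On a search step, advance the search. The Hessian variant also records $G_i=\nabla\ell_i(\mu_j)$.
   - Output $q_i=\mathcal N\big(\mu_j+(i\hat J)^{-1}S_i,\ (i\hat J)^{-1}\big)$, with $S_i,\hat J$ from Section 2.1.
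2. Let $\mu_{j+1}$ be the average of $\nu_i+\tilde J^{-1}G_i$ over the ordinary steps of $I_j$, clipped to the search box.

In the Hessian variant, $\delta_i=0$. In the gradient variant, $\delta_i$ cycles through $\pm2^{-j/2}e_1,\dots,\pm2^{-j/2}e_d$ along the ordinary steps of $I_j$. Derivatives that need points outside $\Theta$ are set to zero. Estimates of $J$ that are not positive definite are replaced by $I$.

**Search:** Stage $k$ occupies the first steps of a block $j=j_k$. The fixed sequence $j_k$ grows so fast that each stage fills at most half its block, and at most $\sqrt{\log t}$ of the first $t$ steps are search steps.

For each $v\in\Theta\cap(\mathbb Z/k)^d$, the stage averages $\ell_i(v)-\ell_i(\mu_j)$ over $k^5$ steps, and it retains the best point $v_k$. The box becomes $\{\theta\in\Theta:|\theta-v_k|_\infty\le k^{-1/2}\}$. The stage then averages $(u\cdot\nabla\ell_i(\mu_j))^2$ over $k^5$ steps for each $u=e_a+e_b$, $a\le b$. The symmetric matrix $\tilde J$ is defined by setting $u^T\tilde Ju$ equal to these averages. A search step needs only the anchor and one more point, so both variants respect their budgets.

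### 2.1 Approximating the score $\sum_{i\le t}\nabla\ell_i$

Let $\mu$ be the current anchor, $z_i=\mu-\nu_i$, and $\sum'$ the sum over ordinary steps $i\le t$. Both variants take $\hat J=t^{-1}\sum'G_iG_i^T$. Both also estimate $T=\nabla^3L(\theta^*)$, because the third-order Taylor terms accumulate to order $\log t$. The Hessian variant uses
$$S_t={\sum}'\Big(G_i+\hat H_iz_i+\tfrac12\hat T[z_i,z_i]\Big)+\sum_{\text{search }i\le t}G_i,\qquad \hat T=-\frac1t{\sum}'\mathrm{Sym}\big(3\hat H_i\otimes G_i+G_i^{\otimes3}\big).\tag{1}$$
The gradient variant uses
$$S_t={\sum}'\Big(G_i-\hat Jz_i-\tfrac12\hat T[z_i,z_i]\Big),\qquad \hat T=-\tfrac32\mathrm{Sym}\,\hat\Gamma-\frac1t{\sum}'G_i^{\otimes3},\qquad \hat\Gamma=\frac{d\sum'G_i^{\otimes2}\otimes\delta_i}{\sum'|\delta_i|^2}.\tag{2}$$
Here Sym symmetrizes a tensor. Expanding in $\mu$ shows that $O(d^3)$ running sums suffice.

### 2.2 Asymptotic performance and its limits

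**Theorem 1.** *In every model that is regular at $\theta^*$, the gradient variant ($M=d+1$) has $\mathrm{KL}_t=O_P((\log t)/t)$, and the Hessian variant ($M=D$) has $\mathrm{KL}_t=O_P(1/t)$.*

For the lower bounds we use *Gaussian regression models*. The state is trivial, and
$$Y_i=\phi(\theta^*)+\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d. }\mathcal N(0,I_n).$$
The map $\phi:\mathbb R^d\to\mathbb R^n$ is smooth, and on $\Theta$ it is injective with Jacobian $\phi'$ of full rank. Such models are regular at every interior point. We allow queries anywhere in $\mathbb R^d$. At each $\theta\in\Theta$ define
$$J=\phi'^T\phi',\qquad\Phi=\phi'J^{-1/2},\qquad\Pi=\Phi\Phi^T,\qquad B[u]=(I-\Pi)\,\phi''[J^{-1/2}u,\,J^{-1/2}\,\cdot\,].$$
Thus $\Pi$ projects onto the tangent space, and $B[u]$ is an $n\times d$ matrix. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\Omega=\sum_aB[e_a]B[e_a]^T$. For $M\ge d+1$ put
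$$\gamma_M^2(\theta)=\sum_{k\ge M-d}\kappa_k,\qquad \Lambda_t=\frac{t}{\log t}\,\mathrm{KL}_t.$$
When $d=1$, $\gamma_2$ is Efron's statistical curvature [4]. In general $\gamma_{d+1}$ is its multivariate analogue.

**Theorem 2.** *Consider a Gaussian regression model with $\theta^*\sim f$, and let $M\ge d+1$.*

*(a) Every $M$-point update, even one that knows $\phi$, satisfies*
$$\lim_{A\to\infty}\liminf_{t\to\infty}E\min\{A,\Lambda_t\}\ \ge\ \tfrac12E\gamma_M^2(\theta^*).$$

*(b) If $\gamma_M>0$ almost everywhere, every such update satisfies $\lim_{c\downarrow0}\limsup_tP(\Lambda_t\le c)=0$.*

*(c) For $M=d+1$, some update that knows $\phi$ satisfies $\limsup_tE\min\{A,\Lambda_t\}\le\frac12E\gamma_{d+1}^2(\theta^*)$ for all $A$.*

Suppose the coordinates of $\phi$ include all monomials of degrees one and two. Then the vectors $\partial_a\phi$ and $\partial_a\partial_b\phi$, $a\le b$, are linearly independent everywhere. Hence $\Omega$ has rank $d(d+1)/2$, and $\gamma_M>0$ exactly when $M<D$.

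**Theorem 3.** *Fix any $M\ge1$. Take the Gaussian regression model whose $\phi$ lists all monomials of degrees $1,\dots,M+1$, with $\theta^*\sim f$. Every $M$-point update satisfies $\lim_{c\downarrow0}\limsup_tP(t\,\mathrm{KL}_t\le c)=0$.*

The proofs are in Appendices B–D. Together the theorems give the optimal worst-case order in probability over regular models.

| Evaluations per step | Optimal order of $\mathrm{KL}_t$ |
|---|---|
| $d+1\le M<D$ | $(\log t)/t$ |
| $D\le M<\infty$ | $1/t$ |

We do not show that the constant in Theorem 2(a) is sharp for $d+1<M<D$, or that moment matching itself attains these rates.

### 2.3 Special cases: unscented points, mixtures and particles

**Unscented points:** The deterministic rule in [6] uses $M=2d$. Since $d+1\le2d<D$ for all $d$, no placement or weighting of $2d$ points removes the logarithm in the worst case. A budget of $d+1$ already attains the same optimal order.

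**Mixtures of Gaussians:** The lower bounds allow any $q_t$. With a fixed total of at least $d+1$ evaluations, no mixture family has a better worst-case order than a single Gaussian.

**Particles:** With a trivial state, the whole APF with $K$ particles is a $K(M+1)$-point update, and $p_t=p(\theta\mid y_{1:t})$. Theorem 3 with this budget shows that no fixed $K$ and $M$ beat order $1/t$ on all regular models.

## 3 Examples

### 3.1 Toy nonlinear model (`SIN`)

The model $X_t\sim\mathcal N(\sin(\theta x_{t-1}),1)$, $Y_t\sim\mathcal N(x_t,0.5^2)$ of [6] is regular once the prior is restricted to $\Theta$. The bounded drift gives uniform ergodicity, and the derivatives of $\ell_i$ grow polynomially in the state. Also $L(\theta^*)-L(\theta)=\frac12E(\sin\theta X-\sin\theta^*X)^2$ and $J=E[X^2\cos^2\theta^*X]>0$. Three evaluations per step therefore give $\mathrm{KL}_t=O_P(1/t)$ along the true path.

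### 3.2 A parabola

Let $\phi(\theta)=(\theta,\theta^2)$ with a uniform prior. Three evaluations recover $Y_t$, and hence the exact posterior. For two evaluations, $\gamma_2^2=4(1+4\theta^2)^{-3}$. The optimal constant in Theorem 2 is then $\int_0^2(1+x^2)^{-3}dx\approx0.585$.

# Appendix

## A Gaussian approximation of the posterior

Absolute continuity preserves almost sure and $O_P$ statements, so we take the chain to be stationary. An $O_P$ statement valid for each interior $\theta^*$ also holds for $\theta^*\sim f$, by dominated convergence. Matrix norms are Frobenius norms.

Let $g_i,H_i,T_i$ be the first three derivatives of $\ell_i$ at $\theta^*$, and put $\beta_i=1+\|\ell_i\|_{C^4}$. By (R3) and compactness, $L(\theta)\le L(\theta^*)-c|\theta-\theta^*|^2$. The Bartlett identities read
$$Eg_i=0,\qquad Eg_ig_i^T=J,\qquad T=-3\,\mathrm{Sym}\,E[H_i\otimes g_i]-Eg_i^{\otimes3}.\tag{3}$$

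Let $\psi_i(\theta)$ be a polynomial in $\ell_i(\theta)$ and its derivatives, and put $\bar\psi_i=\psi_i-E\psi_i$. For deterministic weights $a_i$ and $p\ge2$,
$$\Big\|\sup_\theta\big|\textstyle\sum_ia_i\bar\psi_i(\theta)\big|\Big\|_{L^p}\le C\big(\textstyle\sum_ia_i^2\big)^{1/2}.\tag{4}$$
Indeed, uniform ergodicity and interpolation between $L^1$ and $L^\infty$ give, for some $\rho<1$,
$$\big\|E[\bar\psi_{i+k}(\theta)\mid\text{data up to }i]\big\|_{L^p}\le C\rho^k.\tag{5}$$
Decompose each $\bar\psi_i$ into martingale differences, apply Burkholder's inequality at each lag, and sum over lags. This proves (4) at fixed $\theta$. Applying it also to $\nabla\psi_i$ and using the Sobolev embedding $W^{1,p}\subset C^0$, $p>d$, gives the supremum.

Put $\theta_t^\circ=\theta^*+(tJ)^{-1}\sum_{i\le t}g_i$ and $N_t=\mathcal N(\theta_t^\circ,(tJ)^{-1})$. We need the following form of the classical Laplace approximation.

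**Lemma 1.** *In a regular model, $\mathrm{KL}(p_t\|N_t)=O_P(1/t)$, and the mean of $p_t$ is $\theta_t^\circ+O_P(1/t)$. If $m-\theta^*$, $\mu-\theta^*$ and $\hat J-J$ are $O_P(t^{-1/2})$, then*
$$\sqrt{2t\,\mathrm{KL}\big(p_t\|\mathcal N(m,(t\hat J)^{-1})\big)}=t\,|J^{1/2}(m-\theta_t^\circ)|+O_P(1),\tag{6}$$
$$\mu+(t\hat J)^{-1}\textstyle\sum_{i\le t}\nabla\ell_i(\mu)=\theta_t^\circ+O_P(1/t).\tag{7}$$

*Proof.* Use the coordinate $u=\sqrt t(\theta-\theta^*)$. Let $a(u)$ and $b(u)$ be the densities of $p_t$ and $N_t$, rescaled to equal $1$ at $u=0$. By Taylor's theorem, (4) and the quadratic bound on $L$, there is $\xi=O_P(1)$ such that, on the rescaled $\Theta$,
$$|\log(a/b)|\le\xi t^{-1/2}(|u|+|u|^3),\qquad \max(a,b)\le Ce^{\xi|u|-c|u|^2}.$$
We have $a\log(a/b)-a+b\le\frac12\max(a,b)\log^2(a/b)$. The integral of $b$ outside the rescaled $\Theta$ is exponentially small in $t$ with probability tending to one. Thus
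$$\Big(\int a\Big)\mathrm{KL}(p_t\|N_t)\le\int\big(a\log(a/b)-a+b\big)=O_P(1/t).$$
Integrating over the unit ball shows $1/\int a=O_P(1)$. This proves the first claim.

Let $p^G$ be the Gaussian with the mean and covariance of $p_t$. For every Gaussian $q$,
$$\mathrm{KL}(p_t\|q)=\mathrm{KL}(p_t\|p^G)+\mathrm{KL}(p^G\|q).$$
With $q=N_t$, both terms are $O_P(1/t)$. So $p_t$ has mean $\theta_t^\circ+O_P(1/t)$ and covariance $(tJ)^{-1}+O_P(t^{-3/2})$. The same identity and the Gaussian KL formula give (6).

Finally, Taylor's theorem and (4) give $\sum\nabla\ell_i(\mu)=\sum g_i-tJ(\mu-\theta^*)+O_P(1)$, which implies (7). ∎

## B Proof for Theorem 1

Finite differences cause errors $O(\beta_ii^{-2})$. These change each running sum by an almost surely bounded amount, and we omit them.

**Search.** By (4), each average in stage $k$ is within $k^{-2}$ of its population value, except with probability $O(k^{-p/2})$. There are $O(k^d)$ averages, so Borel–Cantelli applies for $p>2d+2$. Almost surely, $L(v_k)\ge L(\theta^*)-Ck^{-2}$ for all large $k$, and hence $|v_k-\theta^*|\le C/k$.

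The boxes therefore eventually contain $\theta^*$ and shrink to it. It follows that $\mu_j\to\theta^*$ and $\tilde J\to J$, and only finitely many queries leave $\Theta$.

**Anchors.** Put $r_i=\nu_i-\theta^*$. The ordinary steps of $I_j$ split into at most $2d$ deterministic *classes* on which $\nu_i$ is constant. By (4), the block average of $G_i-\nabla L(\nu_i)$ has norm at most $2^{-j/2}\xi_j$. Here $\xi_j$ depends on the data of block $j$, and each of its moments is bounded in $j$.

Also $\nu_i+\tilde J^{-1}\nabla L(\nu_i)-\theta^*=o(|r_i|)$, and clipping eventually cannot increase the distance to $\theta^*$. So $a_j=2^{j/2}|\mu_j-\theta^*|$ eventually satisfies $a_{j+1}\le a_j/2+1+C\xi_j$. Almost surely, for large $j$ and $i\in I_j$,
$$|r_i|\le|\mu_j-\theta^*|+|\delta_i|\le b_j2^{-j/2},\qquad b_j=4+C\sum_{k<j}2^{k+1-j}\xi_k.$$
The variable $b_j$ is determined before block $j$ and has bounded moments. Hence $\mu-\theta^*=O_P(t^{-1/2})$. For fixed $k$, Cauchy–Schwarz gives
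$${\sum}'\beta_i^k\big(|r_i|+|z_i|+|\delta_i|\big)^m=O_P(\sqrt t),\quad O_P(\log t),\quad O_P(1)\qquad\text{for }m=1,2,3,\tag{8}$$
respectively.

Let $c_i$ be a tensor product of any two of $r_i,z_i,\delta_i$, with repetition allowed. It is constant on each class, and eventually has size $O(b_j^22^{-j}+|\mu-\theta^*|^2)$. By (4), a class sum of $\bar\psi_i(\theta^*)$ has $L^2$ norm $O(2^{j/2})$. Summing over classes and blocks gives
$${\sum}'\bar\psi_i(\theta^*)\otimes c_i=O_P(1).\tag{9}$$

By (3), (4) and (8), $\hat J-J=O_P(t^{-1/2})$. The averages of $G_i^{\otimes3}$ and $\hat H_i\otimes G_i$ approach $Eg_i^{\otimes3}$ and $E[H_i\otimes g_i]$ at the same rate.

Expand $\nabla\ell_i(\mu)$ around $\nu_i$. Using (8) for the remainder, and (9) to replace $T_i$ by $T$, we get
$${\sum}'\nabla\ell_i(\mu)={\sum}'\Big(G_i+\nabla^2\ell_i(\nu_i)z_i+\tfrac12T[z_i,z_i]\Big)+O_P(1).\tag{10}$$

**Hessian variant.** By (3), $\hat T-T=O_P(t^{-1/2})$, so replacing $T$ by $\hat T$ in (10) costs $o_P(1)$. A search step $i\in I_j$ contributes error $O(\beta_i|\mu-\mu_j|)$. Block $j$ has at most $\sqrt{j+1}$ such steps, so these errors total $O_P(1)$. Thus (1) satisfies $S_t=\sum_{i\le t}\nabla\ell_i(\mu)+O_P(1)$. Equations (6) and (7) give $\mathrm{KL}_t=O_P(1/t)$.

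**Gradient variant.** The omitted search steps contribute $O_P(\sqrt{\log t})$. In (10), substitute
$$\nabla^2\ell_i(\nu_i)=H_i+T_i[r_i]+O(\beta_i|r_i|^2),\qquad r_i+z_i=\mu-\theta^*.$$
By (4), (8) and (9),
$$\sum_{i\le t}\nabla\ell_i(\mu)={\sum}'\Big(G_i-Jz_i-\tfrac12T[z_i,z_i]\Big)-{\sum}'(H_i+J)r_i+O_P(\sqrt{\log t}).\tag{11}$$

We claim that $\sum'(H_i+J)r_i=O_P(\sqrt{\log t})$. Write $r_i=\delta_i+(\mu_j-\theta^*)$. For the $\delta_i$ part, the claim follows from (4), because $w_t=\sum'|\delta_i|^2\asymp\log t$.

For the other part, replace $\mu_j-\theta^*$ by $y_j=(\mu_j-\theta^*)\mathbf 1\{a_j\le b_j\}$. This changes finitely many terms. Let $Q_j$ be the sum of $H_i+J$ over ordinary $i\le t$ in $I_j$. By (4) and (5),
$$\|Q_j\|_{L^4}\le C2^{j/2},\qquad \|E[Q_j\mid\text{earlier blocks}]\|_{L^4}\le C.$$
Also $y_j$ is determined by earlier blocks, and $\|y_j\|_{L^4}\le C2^{-j/2}$. So $\sum_jQ_jy_j$ is a sum of $O(\log t)$ martingale differences of bounded variance, plus a term bounded in $L^1$. This proves the claim.

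It remains to control $\hat T$. Put $\psi_i=(\nabla\ell_i)^{\otimes2}$ and $\Gamma=E\nabla\psi_i(\theta^*)$. Then $\mathrm{Sym}\,\Gamma=2\,\mathrm{Sym}\,E[H_i\otimes g_i]$, and
$$G_i^{\otimes2}=\big(J+\Gamma[\mu_j-\theta^*]\big)+\Gamma[\delta_i]+\bar\psi_i(\theta^*)+\nabla\bar\psi_i(\theta^*)[r_i]+O(\beta_i^2|r_i|^2).$$
Take the tensor product with $\delta_i$ and sum.

- The first term gives $O(1)$, because partial sums of $\delta_i$ within block $j$ are $O(2^{-j/2})$.
- The second gives $(w_t/d)\Gamma+O(1)$.
- The third gives $O_P(\sqrt{\log t})$, by (4).
- The last two give $O_P(1)$, by (9) and (8).

Thus $\hat\Gamma-\Gamma=O_P((\log t)^{-1/2})$, and by (3) the same holds for $\hat T-T$. Comparing (2) with (11) and using (8) gives $S_t=\sum_{i\le t}\nabla\ell_i(\mu)+O_P(\sqrt{\log t})$. Equations (6) and (7) finish the proof. ∎

## C Proof for Theorem 2

We use Anderson's inequality [1]: if $\zeta$ is a centered Gaussian vector and $c$ is fixed, then $|\zeta+c|$ stochastically dominates $|\zeta|$.

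### C.1 What the update does not see

A ratio at time $i$ reveals exactly $(\phi(\theta^j)-\phi(\theta^1))\cdot Y_i$. Let $P_i$ project onto the span of these difference vectors, so $\operatorname{rank}P_i\le M-1$. Let $Z_t$ consist of the random seed and all answers up to time $t$.

Conditioning a standard Gaussian on a linear functional leaves its orthogonal part standard Gaussian. By induction over queries, given $(\theta^*,Z_t)$, the vectors $P_i\varepsilon_i$ are known and the vectors $(I-P_i)\varepsilon_i$ are independent $\mathcal N(0,I-P_i)$. Since $g_i=\phi'(\theta^*)^T\varepsilon_i$, the vector $tJ^{1/2}\theta_t^\circ$ is conditionally Gaussian with covariance
$$V_t=\sum_{i\le t}\Phi(\theta^*)^T(I-P_i)\Phi(\theta^*).$$

**Lemma 2.** $\operatorname{tr}V_t\ge\big(\gamma_M^2(\theta^*)-o_P(1)\big)\log t$.

*Proof.* Fix $R>\sup_\Theta\gamma_M^2$. Put $\chi_i(\theta)=\min\{R,\ i\|(I-P_i)\Phi(\theta)\|^2\}$ on $\Theta$, and zero elsewhere.

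First take deterministic projections $P_i$ of rank at most $M-1$, and points $\theta_i$ tending to an interior point $\theta_0$. With $u\sim\mathcal N(0,I_d)$, we claim
$$\liminf_iE_u\,\chi_i\big(\theta_i+(iJ(\theta_i))^{-1/2}u\big)\ge\gamma_M^2(\theta_0)-C/R,\tag{12}$$
where $C$ depends only on $\phi$.

It suffices to consider subsequences with $P_i\to P$. If $(I-P)\Phi(\theta_0)\ne0$, the limit is $R$. Otherwise the range of $P$ contains the tangent space at $\theta_0$. The normal component of the derivative of $\Phi$ in direction $J^{-1/2}u$ is $B[u]$. Hence, for each $u$,
$$\sqrt i\,(I-P_i)\Phi\big(\theta_i+(iJ(\theta_i))^{-1/2}u\big)=c_i+(I-P)B[u]+o(1),$$
where $c_i$ does not depend on $u$. The map $x\mapsto\min\{R,\|x\|^2\}$ is bounded and Lipschitz, so the $o(1)$ term is negligible. Anderson's inequality removes $c_i$. Using $\min\{R,x\}\ge x-x^2/R$, the lower limit is at least
$$E_u\|(I-P)B[u]\|^2-C/R=\operatorname{tr}((I-P)\Omega)-C/R.$$
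The matrix $\Omega$ vanishes on the tangent space, and $P$ has rank at most $M-1-d$ on the normal space. So the trace is at least $\gamma_M^2(\theta_0)$, which proves (12).

Now let $\mathcal F_i$ be generated by the seed and $Y_{1:i}$. The projection $P_i$ is $\mathcal F_i$-measurable, and $\theta^*$ has conditional law $p_i$. Let $\hat\theta_i$ be its mean. By Lemma 1, $\sqrt i(\hat\theta_i-\theta^*)$ is tight, and $p_i$ is within $o_P(1)$ of $\mathcal N(\hat\theta_i,(iJ(\hat\theta_i))^{-1})$ in total variation. Applying (12) along almost surely convergent subsequences gives
$$E[\chi_i(\theta^*)\mid\mathcal F_i]\ge\gamma_M^2(\theta^*)-C/R-o_P(1).\tag{13}$$
The error can be taken bounded, so it tends to zero in $L^1$.

Put $U_i=\chi_i(\theta^*)-E[\chi_i(\theta^*)\mid\mathcal F_i]$. For $j>i$, $U_j$ is orthogonal to every bounded $\mathcal F_j$-measurable variable. Thus
$$|EU_iU_j|\le R\,E|\chi_i(\theta^*)-\chi_i(\hat\theta_j)|\le R\,E\min\{R,\ C\sqrt{Ri}\,|\theta^*-\hat\theta_j|\}.$$
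By tightness, this tends to zero uniformly as $j/i\to\infty$. For fixed $\lambda>1$, pairs with $i\le j\le\lambda i$ contribute $O(\log t)$ to $\sum_{i,j\le t}1/(ij)$. It follows that $\sum_{i\le t}U_i/i=o(\log t)$ in $L^2$.

Finally, $\operatorname{tr}V_t\ge\sum_{i\le t}\chi_i(\theta^*)/i$. Apply (13) and let $R\to\infty$. ∎

### C.2 Parts (a) and (b)

Let $\Sigma_t$ be the nonnegative multiple of $V_t$ with trace $\min\{\operatorname{tr}V_t/\log t,\ \gamma_M^2(\theta^*)\}$. This trace is bounded, and by Lemma 2 it tends to $\gamma_M^2(\theta^*)$ in probability.

Since $(\log t)\Sigma_t\preceq V_t$, we can enlarge the probability space and write
$$tJ^{1/2}\theta_t^\circ=tJ^{1/2}x+\sqrt{\log t}\,\zeta,$$
where $\zeta\sim\mathcal N(0,\Sigma_t)$ conditionally on $\mathcal G=\sigma(\theta^*,Z_t,x)$. The output $q_t$ is $\mathcal G$-measurable.

Work in the coordinate $\sqrt tJ^{1/2}(\theta-x)$. There $N_t=\mathcal N(b,I)$ with $b=\sqrt{(\log t)/t}\,\zeta$. Let $h$ clip each coordinate to $[-R,R]$, and put $\alpha=P(|\mathcal N(0,1)|\le R)$. Then $E_{N_t}h=\alpha b+O(|b|^2)$. Lemma 1 and Pinsker's inequality give
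$$v:=E_{p_t}h-E_{q_t}h=\alpha\sqrt{(\log t)/t}\,\big(\zeta-c_t+o_P(1)\big),$$
where $c_t$ is $\mathcal G$-measurable.

On the event $\{\Lambda_t\le A\}$, both $p_t$ and $q_t$ are within $o_P(1)$ of $\mathcal N(0,I)$ in total variation. On this event, $v=o_P(1)$ and $\mathrm{Cov}_{q_t}h\preceq(1+o_P(1))I$. Since $h$ is bounded, the variational formula for KL gives
$$\mathrm{KL}_t\ge v\cdot E_{p_t}h-\log E_{q_t}e^{v\cdot h}\ge\big(\tfrac12-o_P(1)\big)|v|^2.$$
Consequently, on the whole space,
$$\min\{A,\Lambda_t\}\ge\min\{A,\tfrac12\alpha^2|\zeta-c_t|^2\}-o_P(1).\tag{14}$$

Apply Anderson's inequality given $\mathcal G$. Since $E|\zeta|^4$ is bounded,
$$\liminf_tE\min\{A,\Lambda_t\}\ge\tfrac12\alpha^2E\gamma_M^2(\theta^*)-C/A.$$
Letting $R\to\infty$ and then $A\to\infty$ proves (a).

For (b), the largest eigenvalue of $\Sigma_t$ is at least $\operatorname{tr}\Sigma_t/d$. So $|\zeta-c_t|^2$ conditionally dominates $W^2\operatorname{tr}\Sigma_t/d$, where $W$ is an independent standard normal. By (14),
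$$\limsup_tP(\Lambda_t\le c)\le P\big(\alpha^2\gamma_M^2(\theta^*)W^2\le4dc\big).$$
If $\gamma_M>0$ almost everywhere, this tends to zero with $c$. ∎

### C.3 Part (c)

Run the grid search of Section 2 with reference point $0$, and set $P_i=0$ on search steps. On an ordinary step, query $\nu_i$ and $\nu_i+i^{-2}e_a$ for $a\le d$. This reveals $P_iY_i$, where $P_i=\Pi(\nu_i)+O(i^{-2})$ is predictable.

Start with $\nu_1=0$. At time $t$, with $\mu=\nu_t$, compute
$$S_t=\phi'(\mu)^T\sum_{i\le t}P_i(Y_i-\phi(\mu)),\qquad m_t=\mu+(tJ(\mu))^{-1}S_t.$$
Output $\mathcal N(m_t,(tJ(\mu))^{-1})$, and let $\nu_{t+1}$ be $m_t$ clipped to the search box.

Fix an interior $\theta^*$, at which $J,\Phi,\Pi,B$ are now evaluated. As in Appendix B, $\nu_t\to\theta^*$ almost surely, so $\bar P_t=t^{-1}\sum_{i\le t}P_i\to\Pi$. Gaussian martingale tail bounds give $\sum_{i\le t}P_i\varepsilon_i=O(\sqrt{t\log t})$ almost surely. Expanding $\phi(\theta^*)-\phi(\mu)$ gives
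$$m_t-\theta^*=(tJ(\mu))^{-1}\phi'(\mu)^T\sum_{i\le t}P_i\varepsilon_i+O\big((\|\bar P_t-\Pi\|+|\mu-\theta^*|)\,|\mu-\theta^*|\big).\tag{15}$$
Eventually, then, $|\nu_{t+1}-\theta^*|\le\frac12|\nu_t-\theta^*|+O(\sqrt{(\log t)/t})$. So $\nu_t-\theta^*$, $m_t-\theta^*$ and $\bar P_t-\Pi$ are almost surely $O(\sqrt{(\log t)/t})$.

The current search stage has $k\le\sqrt{\log t}$, so clipping is eventually inactive. Using (15) again, almost surely
$$J^{1/2}(\nu_{t+1}-\theta^*)=u_t+O\Big(\frac{\log t}t\Big),\qquad u_t=\frac1t\Phi^T\sum_{i\le t}P_i\varepsilon_i.$$
Here $Eu_tu_t^T\preceq I/t$, and we put $u_0=0$. In particular, $\mu-\theta^*=O_P(t^{-1/2})$.

The error in the score is
$$\sum_{i\le t}\nabla\ell_i(\mu)-S_t=\phi'(\mu)^T\sum_{i\le t}(I-P_i)\big(\varepsilon_i+\phi(\theta^*)-\phi(\mu)\big)=J^{1/2}\sum_{i\le t}\Phi^T(I-P_i)\varepsilon_i+O_P(1).$$
To justify the last equality, note first that replacing $\phi'(\mu)$ by $\phi'(\theta^*)$ in the noise sum costs $O_P(1)$. For the remaining terms use $(I-P_i)^2=I-P_i$. Each ordinary step contributes $O\big((|\nu_i-\theta^*|+|\mu-\theta^*|+i^{-2})^2|\mu-\theta^*|\big)$, and each search step contributes $O(|\mu-\theta^*|)$. These sum to $o_P(1)$.

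On ordinary steps,
$$(I-P_i)\Phi=(I-\Pi(\nu_i))(\Phi-\Phi(\nu_i))+O(i^{-2})=-B[u_{i-1}]+O((\log i)/i).$$
The remainders are predictable and almost surely square summable, so their martingale transform converges. Search steps contribute $O_P((\log t)^{1/4})$ to the noise sum. By (6) and (7),
$$\sqrt{2t\,\mathrm{KL}_t}=\Big|{\sum}'B[u_{i-1}]^T\varepsilon_i\Big|+o_P(\sqrt{\log t}).$$
The main term has second moment
$${\sum}'E\|B[u_{i-1}]\|^2\le(1+\log t)\operatorname{tr}\Omega=(1+\log t)\,\gamma_{d+1}^2(\theta^*).$$
Hence $\limsup_tE[\min\{A,\Lambda_t\}\mid\theta^*]\le\frac12\gamma_{d+1}^2(\theta^*)$. Integrating over the prior with the reverse Fatou lemma proves (c). ∎

## D Proof for Theorem 3

Let $\theta^1,\dots,\theta^M$ be the queries at time $1$, and define $P_1$ as in Appendix C.1. Consider the polynomial
$$\theta\mapsto(\theta_1-\theta_1^*)\prod_{j=1}^M(\theta_1-\theta_1^j).$$
It equals $a_0+a\cdot\phi(\theta)$ for some $a_0$ and $a$. It vanishes at every query, so $P_1a=0$. Moreover, $a\cdot\partial_1\phi(\theta^*)=\prod_j(\theta_1^*-\theta_1^j)$. This is almost surely nonzero, because $\theta^*$ has a density given $Y_1$ and the seed. Therefore $(I-P_1)\partial_1\phi(\theta^*)\ne0$ almost surely.

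Form $Y_1'$ by resampling the unseen part $(I-P_1)\varepsilon_1$. Let $p_t'$ be the posterior with $Y_1'$ in place of $Y_1$. Condition on $\theta^*$, the seed, the answers at time $1$, and $Y_{2:t}$. Then $q_t$ is fixed, while $p_t$ and $p_t'$ are independent and identically distributed. Jensen's inequality and the triangle inequality give, for every $r>0$,
$$P\big(\mathrm{TV}(p_t,q_t)\le r\big)^2\le P\big(\mathrm{TV}(p_t,p_t')\le2r\big).\tag{16}$$

We have $p_t'/p_t=e^w/E_{p_t}e^w$, where $w(\theta)=\phi(\theta)\cdot(Y_1'-Y_1)$ does not depend on $t$. Put $\omega=\max_\Theta w-\min_\Theta w$. The values of $p_t'/p_t$ at $\theta$ and $\theta'$ differ by at least $e^{-\omega}|w(\theta)-w(\theta')|$. Taking $\theta,\theta'$ independently from $p_t$ gives
$$4\sqrt t\,\mathrm{TV}(p_t,p_t')\ge e^{-\omega}E_{\theta,\theta'}\min\{1,\sqrt t\,|w(\theta)-w(\theta')|\}.$$
By Lemma 1, the right side converges in probability to
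$$e^{-\omega}E_W\min\{1,\sqrt2\,\tau|W|\},\qquad \tau^2=\nabla w(\theta^*)^TJ^{-1}\nabla w(\theta^*),\quad W\sim\mathcal N(0,1).$$

Given $(\theta^*,Z_1)$, the derivative $\partial_1w(\theta^*)$ is Gaussian with variance $2|(I-P_1)\partial_1\phi(\theta^*)|^2>0$. So the limit is almost surely positive, and
$$\lim_{c\downarrow0}\limsup_tP\big(\sqrt t\,\mathrm{TV}(p_t,p_t')\le c\big)=0.$$
The theorem follows from (16) and Pinsker's inequality. ∎
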